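# The Complexity of Satisfiability for a Fragment of Second-Order HyperLTL Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability for the least fixed point fragment of second-order HyperLTL is $\Sigma^2_1$-complete under standard semantics, and one fixed point suffices for hardness. We study this lower bound for arbitrary decidable sets of temporal modalities. With one fixed point, it holds as soon as some modality is not determined by a bounded prefix. Whether that fixed point can be removed may depend on set theory. For sentences without fixed points whose only modality is "infinitely often", satisfiability is $\Pi^0_1$-complete under the continuum hypothesis (CH), and $\Sigma^2_1$-complete under Martin's axiom together with the negation of CH.

## 1 Introduction

HyperLTL [7] relates executions of a system by placing trace quantifiers in front of an LTL formula. Beutner et al. [3] added quantifiers over sets of traces in order to capture properties such as common knowledge. Their algorithms target the fragment $\text{lfp-Hyper}^2\text{LTL}_{\rm mm}$, in which every quantified set is a least fixed point. Under standard semantics, a trace quantifier may range over such a fixed point, over the model, or over the set $X_a$ of all traces.

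Regaud and Zimmermann [17] (see also [11]) determined the complexity of this fragment. Satisfiability is $\Sigma^2_1$-complete, while finite-state satisfiability and model-checking are equivalent to truth in second-order arithmetic. Without $X_a$, satisfiability is only $\Sigma^1_1$-complete [11]. Besides $X_a$, their $\Sigma^2_1$ lower bound uses two resources:

- nested temporal operators, which single out positions and thereby represent numbers, and
- one fixed point, which supplies addition and multiplication.

We ask how much of this is needed. For the two finite-state problems, the fixed point is indispensable: without it, model-checking is decidable by Büchi's theorem, and so finite-state satisfiability is recursively enumerable. For satisfiability with unrestricted temporal operators, the fixed point can be dropped. This is essentially the $\Sigma^2_1$-hardness of HyperQPTL [18], whose propositional quantifiers act like quantifiers over $X_a$.

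We show that one can instead keep the fixed point and give up the ability to see any individual position. We also show that ZFC does not decide whether both resources can be given up at once.

### 1.1 Our Contributions

We fix a set $\Gamma$ of LTL formulas, called modalities, and allow only Boolean combinations of these modalities applied to propositional formulas. Trace quantifiers are unrestricted. A modality is

- *bounded* if it depends only on a prefix of fixed length,
- *sensitive* if there are infinitely many positions at which changing one letter can change its truth value, and
- *asymptotic* otherwise.

The usual fairness conditions, such as $\mathbf{GF}\,p$ and $\mathbf{GF}\,p\to\mathbf{GF}\,q$, are asymptotic. Table 1 lists our results.

**Table 1.** Satisfiability under standard semantics. Hypothesis (H) is defined in Section 2. It follows from Martin's axiom with $\neg$CH, and it holds in the Cohen, random, Hechler, Laver, and Miller models.

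| Modalities in $\Gamma$ | Example | No fixed point | One or more fixed points |
|---|---|---|---|
| all bounded | $\mathbf X\,p$ | decidable | decidable |
| some asymptotic, none sensitive | $\mathbf{GF}\,p$ | $\Pi^0_1$-complete under CH; $\Sigma^2_1$-complete under (H) | $\Sigma^2_1$-complete |
| some sensitive | $\mathbf F\,p$ | $\Sigma^2_1$-complete | $\Sigma^2_1$-complete |

So for fairness conditions, the valid sentences without fixed points are recursively enumerable in some models of set theory and lie outside the analytical hierarchy in others. We do not know whether (H) can be weakened to $\neg$CH.

HyperLTL satisfiability is $\Sigma^1_1$-complete [10]. It drops to $\Pi^0_1$ for safety formulas [2] and for unnested $\mathbf F$ and $\mathbf G$ [16]. Neither result allows $X_a$, and by Table 1 adding $X_a$ to the latter fragment makes it $\Sigma^2_1$-complete. Mascle and Zimmermann [15] and Mittal [16] represent numbers by chains of sets, and Mittal uses topologically closed models to exclude nonstandard numbers. Our representation is similar, but we exclude nonstandard numbers by other means.

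Our upper bound under CH uses the classical fact that saturated structures are resplendent (see [1, 6]). We obtain the required saturation from Büchi automata. For $\mathcal P(\mathbb N)/\mathrm{Fin}$ with the shift, saturation was proved by Brian and Farah [5].

Our lower bound under (H) is related to work of Farah and Shelah [9]. They show that, under the proper forcing axiom and in the Cohen model, $\mathcal P(\mathbb N)/\mathrm{Fin}$ is not an ultraproduct over $\mathbb N$ of countable Boolean algebras. We have to exclude all nonstandard interpretations of one first-order sentence, whether or not they are ultraproducts. An earlier decision problem whose complexity depends on set theory is the monadic theory of $\omega_2$ [12].

## 2 Preliminaries

A trace over a nonempty finite set $\mathrm{AP}$ is an infinite word over $2^{\mathrm{AP}}$. For a trace $t$ and $p\in\mathrm{AP}$, let $t^p=\{n\in\mathbb N\mid p\in t(n)\}$.

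**The least fixed point fragment.** We follow [17]. A quantifier-free formula is an LTL formula over atoms $p_\pi$, where $p\in\mathrm{AP}$ and $\pi$ is a trace variable. A sentence is a quantifier prefix followed by a quantifier-free formula, its *matrix*.

A trace quantifier has the form $\exists\pi\in Z$ or $\forall\pi\in Z$, where $Z$ is $X_a$, $X_d$, or a set variable bound earlier. A fixed point quantifier has the form $\exists(Y,\curlyvee,\gamma)$ with a guard

$$\gamma=\pi_1\triangleright Y\wedge\dots\wedge\pi_n\triangleright Y\wedge\forall\pi'_1\in Z_1\dots\forall\pi'_{n'}\in Z_{n'}.\ \psi^{\rm step}\to\pi'_m\triangleright Y .$$

Here $\pi\triangleright Y$ says that $\pi$ belongs to $Y$. The $\pi_i$ are bound earlier, and each $Z_i$ is $X_a$, $X_d$, $Y$, or an earlier set variable. The *step formula* $\psi^{\rm step}$ is quantifier-free and may use the $\pi'_i$ and earlier trace variables. The quantifier binds $Y$ to the least set satisfying $\gamma$, which is the union of the finite stages of the iteration described by $\gamma$.

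A set $T$ of traces is a model of $\varphi$, written $T\models\varphi$, if $\varphi$ holds when $X_d$ is $T$ and $X_a$ is the set of all traces. Trace quantifiers with nonempty ranges can be pulled out of Boolean combinations as usual.

**Arithmetic.** A set of numbers is in $\Sigma^2_1$ if it is defined by a formula $\exists\mathcal Y_1\dots\exists\mathcal Y_k.\,\psi(x,\mathcal Y_1,\dots,\mathcal Y_k)$ over $(\mathbb N,+,\cdot,<,\in)$. The $\mathcal Y_i$ range over sets of sets of numbers, and $\psi$ quantifies only over numbers and sets of numbers. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. Hardness refers to computable many-one reductions.

**Automata.** We use the following facts about the monadic second-order logic S1S of $(\mathbb N,<)$, which subsumes LTL (see [19]). It is decidable, and it defines exactly the languages of Büchi automata, called $\omega$-regular. Every such language is Borel and, if nonempty, contains an ultimately periodic word.

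LTL is aperiodic (see [8]). In particular, for every LTL formula $\xi$ there is an $\ell$ such that

$$u\,a^{\ell}\,w\models\xi\iff u\,a^{\ell+1}\,w\models\xi\tag{1}$$

for all finite words $u$, letters $a$, and infinite words $w$.

**Set theory.** We work in ZFC and state every further assumption. Let $\mathcal P(\mathbb N)/\mathrm{Fin}$ be the Boolean algebra of subsets of $\mathbb N$ modulo finite differences, and let $[A]$ be the class of $A$. For functions on $\mathbb N$, write $f\le^* g$ if $f(j)\le g(j)$ for all but finitely many $j$. A set $S$ *splits* $R$ if $R\cap S$ and $R\setminus S$ are both infinite. We need five cardinals (see [4]).

- $\mathfrak b$ is the least size of a $\le^*$-unbounded subset of $\mathbb N^{\mathbb N}$.
- $\mathfrak d$ is the least size of a $\le^*$-cofinal subset of $\mathbb N^{\mathbb N}$.
- $\mathfrak s$ is the least size of a family such that every infinite set is split by one of its members.
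- $\mathfrak r$ is the least size of a family of infinite sets such that no single set splits all its members.
- $\mathfrak p$ is the least size of a subset of $\mathcal P(\mathbb N)/\mathrm{Fin}$ that has nonzero finite meets but no nonzero lower bound.

ZFC proves $\aleph_1\le\mathfrak p\le\mathfrak b\le\mathfrak d$, as well as $\mathfrak s\le\mathfrak d$ and $\mathfrak b\le\mathfrak r$. Our hypothesis is

> **(H)** $\mathfrak p>\aleph_1$, or the cardinals $\mathfrak b,\mathfrak d,\mathfrak r,\mathfrak s$ are not all equal.

Martin's axiom with $\neg$CH gives $\mathfrak p>\aleph_1$. We have $\mathfrak b<\mathfrak d$ in the Cohen and Miller models, $\mathfrak d<\mathfrak r$ in the random model, and $\mathfrak s<\mathfrak b$ in the Hechler and Laver models. Both CH and (H) fail in the Sacks and Mathias models [4].

We also use two classical theorems. First, no nonprincipal ultrafilter on $\mathbb N$ is Borel (see [14]). Second, there is a *Hausdorff gap* (see [13]): a family of sets $S_\alpha,S'_\alpha\subseteq\mathbb N$ for $\alpha<\omega_1$ such that every $S_\alpha\cap S'_\beta$ is finite, but no $Z$ makes $S_\alpha\setminus Z$ and $S'_\alpha\cap Z$ finite for all $\alpha$.

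**Problem Statement.** Satisfiability asks whether a given sentence has a model. We always use the standard semantics described above. All our $\Sigma^2_1$ upper bounds come from the following result.

**Proposition 1** ([17, Theorem 2])**.** *Satisfiability for $\text{lfp-Hyper}^2\text{LTL}_{\rm mm}$ is in $\Sigma^2_1$.*

## 3 Fragments with Restricted Modalities

### 3.1 Syntax and Semantics

A *modality* is an LTL formula $\xi(p_1,\dots,p_k)$. Let $\Gamma$ be a decidable set of modalities. A *$\Gamma$-formula* is a Boolean combination of formulas $\xi(\beta_1,\dots,\beta_k)$, where $\xi\in\Gamma$ and the $\beta_i$ are Boolean combinations of atoms $p_\pi$. A *$\Gamma$-sentence* is a sentence whose matrix and step formulas are $\Gamma$-formulas. Modalities may contain nested operators, so taking all LTL formulas for $\Gamma$ gives the whole logic.

Let $\mathrm{Sat}_j(\Gamma)$ be satisfiability for $\Gamma$-sentences with at most $j$ fixed point quantifiers, where $j\in\mathbb N\cup\{\infty\}$.

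A position $n$ is *pivotal* for $\xi$ if there are two words that differ only at $n$ and exactly one of which satisfies $\xi$. The modality is *sensitive* if it has infinitely many pivotal positions. It is *bounded* if, for some $d$, its truth value depends only on the first $d$ letters. It is *asymptotic* if it is neither. These properties are expressible in S1S and hence decidable.

**Theorem 1.** *Let $\Gamma$ be a decidable set of modalities.*

1. *If all modalities in $\Gamma$ are bounded, then $\mathrm{Sat}_\infty(\Gamma)$ is decidable.*
2. *If some modality in $\Gamma$ is not bounded, then $\mathrm{Sat}_j(\Gamma)$ is $\Sigma^2_1$-complete for all $1\le j\le\infty$.*
3. *If some modality in $\Gamma$ is sensitive, then $\mathrm{Sat}_0(\Gamma)$ is $\Sigma^2_1$-complete.*
4. *If $\Gamma$ contains an asymptotic modality and no sensitive one, then $\mathrm{Sat}_0(\Gamma)$ is*
   - *(a) $\Sigma^2_1$-complete if (H) holds, and*
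   - *(b) $\Pi^0_1$-complete if CH holds.*

Both CH and Martin's axiom with $\neg$CH are consistent relative to ZFC [13], and no $\Sigma^2_1$-hard problem is in $\Pi^0_1$. This gives the following consequence.

**Corollary 1.** *If ZFC is consistent, then it neither proves nor refutes that $\mathrm{Sat}_0(\{\mathbf{GF}\,p\})$ is $\Sigma^2_1$-hard. The same holds for membership of this problem in $\Pi^0_1$.*

Section 4 proves items 2, 3, and 4(a). Section 5 proves items 1 and 4(b).

### 3.2 From Modalities to Boolean Algebras

We first show that every modality that is not bounded lets us talk about one of two Boolean algebras.

Fix $\xi(p_1,\dots,p_k)$ and let $D$ be its set of pivotal positions. We view a word as a tuple $\bar U=(U_1,\dots,U_k)$ of subsets of $\mathbb N$. A property of sets is *$\xi$-definable* if it can be expressed by applying $\xi$ to Boolean combinations of set variables, and then using connectives and quantifiers over subsets of $\mathbb N$. Equality of sets is not available.

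Let $I$ consist of the sets $A\subseteq\mathbb N$ such that any two words agreeing outside $A$ agree on $\xi$. It is closed under subsets. It is also closed under finite unions, since changes on $A\cup A'$ can be made first on $A$ and then on $A'$. A finite set is in $I$ if and only if it is disjoint from $D$. Finally,

$$A\notin I\iff\exists\bar U\,\exists\bar V.\ \xi(\bar U)\oplus\xi\big(\,((U_i\setminus A)\cup(V_i\cap A))_{i\le k}\,\big),\tag{2}$$

where $\oplus$ is exclusive disjunction. So $I$ is $\xi$-definable and $\omega$-regular.

**Lemma 1.**

1. *The property "$A\cap D\ne\emptyset$" is $\xi$-definable.*
2. *If $\xi$ is asymptotic, then $I$ contains no infinite set, and "$A$ is infinite" is $\xi$-definable.*

*Proof.* 1.) Call $A$ *indivisible* if $A\notin I$ and, for every $C$, one of $A\cap C$ and $A\setminus C$ is in $I$. This property is $\xi$-definable, and $\{n\}$ is indivisible for each $n\in D$.

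If $A$ is indivisible, then $\{C\mid A\setminus C\in I\}$ is an ultrafilter. It is Borel because $I$ is. If $A$ were disjoint from $D$, this ultrafilter would contain all cofinite sets, which is impossible. Hence every indivisible set meets $D$. It follows that $A\cap D\neq\emptyset$ if and only if $A\cap C$ is indivisible for some $C$.

2.) Choose $d$ larger than all elements of the finite set $D$. For a word $u$ of length $d$, let $L_u=\{w\mid uw\models\xi\}$. Changing finitely many letters does not affect membership in $L_u$.

Prepending a letter $b$ does not affect it either. To see this, take $\ell$ from (1), write $w=vw'$ with $|v|=\ell$, and fix a letter $a$. Then

$$w\in L_u\iff a^\ell w'\in L_u\iff a^{\ell+1}w'\in L_u\iff bw\in L_u .$$

Let $J=\{A\mid A+d\in I\}$. These are the sets on which changes affect no $L_u$. The ideal $J$ is $\omega$-regular and contains all finite sets. By the displayed equivalence, $A\in J$ implies $A+1\in J$.

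Suppose that $I$ contains an infinite set. Then so does $J$. Being $\omega$-regular, $J$ then contains an infinite ultimately periodic set, and thus an infinite arithmetic progression. Finitely many shifts of this progression cover a cofinite set, so $\mathbb N\in J$. This says that $\xi$ depends only on the first $d$ letters, a contradiction.

Consequently, $A$ is infinite if and only if some $A\cap C$ is disjoint from $D$ and not in $I$. This is $\xi$-definable by item 1. ∎

For a modality $\xi$ that is not bounded, we define a Boolean algebra $\mathbb B_\xi$ and a surjective homomorphism $h\colon\mathcal P(\mathbb N)\to\mathbb B_\xi$.

- If $\xi$ is sensitive, then $\mathbb B_\xi=\mathcal P(D)$ and $h(A)=A\cap D$.
- If $\xi$ is asymptotic, then $\mathbb B_\xi=\mathcal P(\mathbb N)/\mathrm{Fin}$ and $h(A)=[A]$.

By Lemma 1, "$h(A)\neq0$" is $\xi$-definable. Using symmetric differences, so is "$h(A)=h(A')$".

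**Lemma 2.** *Let $\xi$ not be bounded, and let $\theta$ be a first-order sentence in the language of Boolean algebras with additional relation symbols. One can compute a $\{\xi\}$-sentence without fixed points that is satisfiable if and only if some expansion of $\mathbb B_\xi$ satisfies $\theta$.*

*Proof.* Use propositions $x_1,\dots,x_s$, where $s\ge1$ bounds the arities, and a marker $m_R$ for each additional symbol $R$. For $R$ of arity $r$, a set $T$ of traces encodes the relation

$$R=\{(h(t^{x_1}),\dots,h(t^{x_r}))\mid t\in T,\ h(t^{m_R})\neq0\}.$$

Every expansion is encoded by a nonempty $T$. Take the trace $\emptyset^\omega$, and for each $R$ and each tuple in $R$ take one trace on which $m_R$ always holds and no other marker ever does.

We translate $\theta$ as follows. A first-order variable becomes a variable $\pi\in X_a$, which stands for $h(\pi^{x_1})$. A Boolean term becomes a Boolean combination of atoms. An equation is replaced by its $\xi$-definition, whose set quantifiers again become quantifiers over $X_a$. An atom $R(\tau_1,\dots,\tau_r)$ becomes

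$$\exists\pi\in X_d.\ h(\pi^{m_R})\ne0\wedge\bigwedge\nolimits_{i\le r}h(\pi^{x_i})=\tau_i ,$$

with the equations translated as before.

By induction, the translation holds in $T$ if and only if the expansion encoded by $T$ satisfies $\theta$. Finally, put a quantifier $\exists\pi_0\in X_d$ in front. Then all ranges are nonempty, and we can pass to prenex form. ∎

## 4 Lower Bounds

### 4.1 Arithmetic in a Boolean Algebra

We represent numbers by pairwise disjoint elements of a Boolean algebra $\mathbb B$. An element $b$ *splits* $n$ if $n\wedge b\ne0$ and $n\wedge\neg b\neq0$. It *separates* a pair $(s,s')$ if $s\le b$ and $s'\wedge b=0$.

A *ladder* in $\mathbb B$ consists of a set $N\subseteq\mathbb B$, a linear order $\prec$ on $N$, and a function $e\colon N\to\mathbb B$ satisfying the following four conditions.

- **(L1)** The elements of $N$ are nonzero and pairwise disjoint. There is a $\prec$-least element, every element has an immediate successor, and every element but the least has an immediate predecessor.
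- **(L2)** For each $n\in N$, the set $\{m\in N\mid m\prec n\}$ has a supremum $c(n)$ in $\mathbb B$.
- **(L3)** For each $b\in\mathbb B$, each of the sets $\{n\in N\mid n\not\le b\}$ and $\{n\in N\mid b\text{ splits }n\}$ is empty or has a $\prec$-least element.

For the last condition, let $K(n)$ be the set of all $b\le c(n)$ that split no $m\prec n$. This set is closed under finite joins.

- **(L4)** For each $n\in N$ there is an $n'\in N$ with the following two properties.
  - Every element of $K(n)$ equals $e(z)$ for some $z\prec n'$.
  - For all $s,s'\in\mathbb B$ there is a $w\le c(n')$ such that each $z\prec n'$ satisfies $z\le w$ if $e(z)$ separates $(s,s')$, and $z\wedge w=0$ otherwise.

These conditions form one first-order sentence. By (L1), a ladder begins with elements $a_0\prec a_1\prec\cdots$ in order type $\omega$, which we call *standard*. The ladder is *standard* if it has no other elements. The predecessor of a nonstandard element is nonstandard, so there is no least nonstandard element.

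Every infinite sequence $a_0,a_1,\dots$ of pairwise disjoint nonzero elements yields a standard ladder. Let $e(a_j)$ be the join of those $a_i$ for which the $i$-th binary digit of $j$ is $1$. For $n=a_j$, condition (L4) holds with $n'=a_{2^j}$, and all required suprema are finite joins.

**Lemma 3.** *Let $\xi$ not be bounded and let $M\subseteq\mathbb N$ be in $\Sigma^2_1$. From $x\in\mathbb N$ one can compute a first-order sentence $\theta_x$, which includes (L1)–(L4), such that $x\in M$ if and only if $\theta_x$ holds in some expansion of $\mathbb B_\xi$ whose ladder is standard.*

*Proof.* Let $\exists\mathcal Y_1\dots\exists\mathcal Y_k.\,\psi$ define $M$. The sentence $\theta_x$ is the conjunction of the following statements.

- $(N,\prec,e)$ is a ladder.
- Two ternary relations are graphs of binary operations on $N$ that satisfy the recursion equations for addition and multiplication.
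- Unary predicates $P_1,\dots,P_k$ do not distinguish between elements that lie above the same members of $N$.
- The translation of $\psi$, with the numeral for $x$ inserted, holds. Number variables range over $N$ and set variables over the algebra. The atom $y\in Y$ is read as $y\le Y$, and $Y\in\mathcal Y_i$ as $P_i(Y)$.

For a standard ladder, $j\mapsto a_j$ is an isomorphism from $(\mathbb N,+,\cdot,<)$ onto $N$. The map $b\mapsto\{j\mid a_j\le b\}$ is onto $\mathcal P(\mathbb N)$: choose pairwise disjoint representatives of the $a_j$ and take their unions. The admissible predicates $P_i$ are exactly the preimages under this map of the sets $\mathcal Y_i\subseteq\mathcal P(\mathbb N)$. The claim follows by induction on $\psi$. ∎

It remains to exclude nonstandard ladders. We do so in three different ways.

### 4.2 A Sensitive Modality or One Fixed Point

**Lemma 4.** *If $\xi$ is sensitive, then $\mathrm{Sat}_0(\{\xi\})$ is $\Sigma^2_1$-hard.*

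*Proof.* Consider a ladder in $\mathcal P(D)$ and let $b=\bigcup_j a_j$. The elements $n\in N$ with $n\not\le b$ are exactly the nonstandard ones. There is no least such element, so by (L3) there is none at all. Thus every ladder is standard, and Lemmas 2 and 3 give the reduction. ∎

This argument fails in $\mathcal P(\mathbb N)/\mathrm{Fin}$, where the $a_j$ have no supremum. There, a fixed point can collect the standard elements.

**Lemma 5.** *If $\xi$ is asymptotic, then $\mathrm{Sat}_1(\{\xi\})$ is $\Sigma^2_1$-hard.*

*Proof.* Extend $\theta_x$ by a binary symbol $R$ and the statement that $R$ is the successor relation of $(N,\prec)$. We use the encoding from Lemma 2. Call $t\in T$ an *edge* if $t^{m_R}$ is infinite. Its *source* is $[t^{x_1}]$ and its *target* is $[t^{x_2}]$.

The premise of a guard can only use existentially quantified witnesses, so we need an existential definition of infinity. Let $W$ be cofinite and disjoint from $D$. By Lemma 1, a set $A$ is infinite if and only if $A\cap W\notin I$. By (2), this is equivalent to $\exists\bar\rho\in X_a.\,\chi(A\cap W,\bar\rho)$, where $\chi$ is a $\{\xi\}$-formula and $\bar\rho$ is a tuple of trace variables.

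Now consider the sentence

$$\exists\pi_0\in X_d.\ \exists\pi_W\in X_a.\ \exists(Y,\curlyvee,\gamma).\ \varphi' .$$

Here $W$ stands for $\pi_W^{x_1}$, and the guard $\gamma$ is

$$\pi_0\triangleright Y\ \wedge\ \forall\pi\in Y.\,\forall\pi'\in X_d.\,\forall\bar\rho,\bar\rho'\in X_a.\ \big(\chi(\pi'^{\,m_R}\cap W,\bar\rho)\wedge\chi(\pi^{x_2}\cap\pi'^{\,x_1}\cap W,\bar\rho')\big)\to\pi'\triangleright Y .$$

The formula $\varphi'$ is built as in Lemma 2 and states that

1. the expansion encoded by $T$ satisfies the extended $\theta_x$,
2. $W$ is cofinite and disjoint from $D$,
3. $\pi_0$ is an edge whose source is the least element of $N$, and
4. every element of $N$ is the source of a trace in $Y$.

Statement 2 is $\xi$-definable by Lemma 1. Both $X_d$ and $Y$ contain $\pi_0$, so $\varphi'$ can be put into prenex form.

Assume statements 1–3. Then $Y$ is the least set that contains $\pi_0$ and contains, with each $t$, all edges whose source meets the target of $t$. Distinct elements of $N$ are disjoint, so here "meets" means "equals". By induction, the sources of the traces in $Y$ are exactly $a_0,a_1,\dots$. So statement 4 holds if and only if the ladder is standard.

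Whenever statement 1 holds, suitable $\pi_0$ and $W$ exist. By Lemma 3, the sentence is therefore satisfiable if and only if $x\in M$. ∎

Lemmas 4 and 5 and Proposition 1 prove items 2 and 3 of Theorem 1.

### 4.3 An Asymptotic Modality and No Fixed Point

Under (H), the ladder axioms alone exclude nonstandard elements. The proof uses overspill, as in nonstandard arithmetic: by (L3), certain properties of all standard elements persist for a while beyond them.

**Lemma 6.** *If $\mathcal P(\mathbb N)/\mathrm{Fin}$ has a nonstandard ladder, then $\mathfrak b=\mathfrak d=\mathfrak r=\mathfrak s$ and $\mathfrak p=\aleph_1$.*

*Proof.* After finite modifications, representatives of the $a_j$ partition $\mathbb N$. So we may assume that the algebra is $\mathcal P(\mathbb N\times\mathbb N)/\mathrm{Fin}$ and that $a_j$ is the class of the column $\{j\}\times\mathbb N$. For $S\subseteq\mathbb N$, let $\widehat S=[S\times\mathbb N]$.

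Let $N^\infty$ be the set of nonstandard elements. A subset of $N^\infty$ is *coinitial* if every element of $N^\infty$ is $\succeq$ one of its members. Let $\kappa$ be the least size of a coinitial subset.

We say that a statement holds *for all small $n$* if there is an $n_0\in N^\infty$ such that it holds for all $n\in N^\infty$ with $n\preceq n_0$. Such a statement holds for some member of every coinitial set. Moreover, fewer than $\kappa$ such statements hold simultaneously for all small $n$, because their thresholds $n_0$ do not form a coinitial set.

Condition (L3) has two consequences.

- **(O1)** If $b\ge a_j$ for all $j$, then $c(n)\le b$ for all small $n$. Indeed, the least $m\in N$ with $m\not\le b$, if there is one, is nonstandard.
- **(O2)** If $S\subseteq\mathbb N$, then for all small $n$, the element $\widehat S$ splits no $m\preceq n$. Indeed, $\widehat S$ splits no $a_j$. So the least element it splits, if there is one, has a nonstandard predecessor.

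*Step 1: $\mathfrak b=\mathfrak d=\kappa$.* For $n\in N^\infty$, fix a representative $C_n$ of $c(n)$. It contains all but finitely many points of each column, so we can define

$$f_n(j)=\min\{y\mid(j,y)\in C_n\}.$$

Given $f\in\mathbb N^{\mathbb N}$, apply (O1) to the class of $\{(j,y)\mid y>f(j)\}$. This shows that $f\le^*f_n$ for all small $n$.

So the functions $f_n$ with $n$ in a coinitial set are cofinal, which gives $\mathfrak d\le\kappa$. Also, fewer than $\kappa$ functions are bounded by a single $f_n$, which gives $\kappa\le\mathfrak b$. Now use $\mathfrak b\le\mathfrak d$.

*Step 2: $\mathfrak r=\mathfrak s=\kappa$.* For $n\in N^\infty$, fix a representative of $n$. It is infinite and meets each column in a finite set. Hence its projection $R_n$ to the first coordinate is infinite. If $\widehat S$ does not split $n$, then $S$ does not split $R_n$.

By (O2), each $S$ therefore leaves $R_n$ unsplit for all small $n$. As in Step 1, this gives $\mathfrak r\le\kappa\le\mathfrak s$. Now use $\mathfrak b\le\mathfrak r$ and $\mathfrak s\le\mathfrak d$.

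*Step 3: $\mathfrak p=\aleph_1$.* Suppose that $\mathfrak p>\aleph_1$. Then $\kappa=\mathfrak b>\aleph_1$. Take a Hausdorff gap $(S_\alpha,S'_\alpha)_{\alpha<\omega_1}$. By (O2), there is an $n\in N^\infty$ such that no $\widehat{S_\alpha}$ and no $\widehat{S'_\alpha}$ splits any $m\preceq n$. We copy the gap into $K(n)$ and then separate the copy.

Let $g\le c(n)$ be the class of the graph of $f_n$. Since $\neg g\ge a_j$ for all $j$, (O1) yields a nonstandard $n_1\prec n$ with $c(n_1)\wedge g=0$. Put

$$u=c(n)\wedge\neg c(n_1).$$

Then $g\le u$. If $m\prec n_1$, then $m\wedge u=0$, and in particular $u$ is disjoint from every $a_j$. If $n_1\preceq m\prec n$, then $\neg m$ is an upper bound of all elements of $N$ before $n_1$. So $m\wedge c(n_1)=0$ and $m\le u$. Thus $u\in K(n)$.

It follows that $s_\alpha=\widehat{S_\alpha}\wedge u$ and $s'_\alpha=\widehat{S'_\alpha}\wedge u$ are in $K(n)$. Moreover, $s_\alpha\wedge s'_\beta=0$ for all $\alpha,\beta$, because $\widehat{S_\alpha}\wedge\widehat{S'_\beta}$ is a finite join of elements $a_j$.

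By (L4), choose $n'$ for $n$, and then $w_\alpha\le c(n')$ for each pair $(s_\alpha,s'_\alpha)$. Let $F\subseteq\omega_1$ be finite. The element $\bigvee_{\alpha\in F}s_\alpha$ of $K(n)$ separates $(s_\alpha,s'_\alpha)$ for every $\alpha\in F$. It equals $e(z)$ for some $z\prec n'$, and then $0\ne z\le w_\alpha$ for all $\alpha\in F$. So the $w_\alpha$ have nonzero finite meets.

Since $\mathfrak p>\aleph_1$, the $w_\alpha$ have a nonzero lower bound $b\le c(n')$. This $b$ meets some $z\prec n'$. Otherwise $c(n')\wedge\neg b$ would be an upper bound of these elements strictly below their supremum. This $z$ meets every $w_\alpha$, so $e(z)$ separates every pair $(s_\alpha,s'_\alpha)$.

Let $E$ represent $e(z)$, and let $Z=\{j\mid(j,f_n(j))\in E\}$. From $\widehat{S_\alpha}\wedge g\le s_\alpha\le e(z)$ we get that $S_\alpha\setminus Z$ is finite. From $\widehat{S'_\alpha}\wedge g\le s'_\alpha\le\neg e(z)$ we get that $S'_\alpha\cap Z$ is finite. This holds for all $\alpha$, contradicting the choice of the gap. ∎

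Under (H), every ladder in $\mathcal P(\mathbb N)/\mathrm{Fin}$ is therefore standard. Lemmas 2 and 3 show that $\mathrm{Sat}_0(\{\xi\})$ is then $\Sigma^2_1$-hard for every asymptotic $\xi$. With Proposition 1, this proves item 4(a).

## 5 Upper Bounds

### 5.1 Bounded Modalities

*Proof of item 1 of Theorem 1.* Given a $\Gamma$-sentence $\varphi$, compute a $d$ such that all its modalities depend only on the first $d$ letters. The matrix and the step formulas then depend only on the length-$d$ prefixes of the traces involved.

Replace each trace by this prefix, and each set of traces by its set of prefixes. By induction on the fixed points and their stages, the prefixes of each fixed point form the least fixed point of the same rule on the finite set $(2^{\mathrm{AP}})^d$. Hence $T\models\varphi$ can be decided from the set of prefixes of $T$. Every subset of $(2^{\mathrm{AP}})^d$ arises from some $T$, so it suffices to try them all. ∎

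### 5.2 No Sensitive Modality and No Fixed Point

Here we show that, under CH, satisfiability coincides with first-order consistency.

For a finite alphabet $\Sigma$ and $d\in\mathbb N$, write $t\approx t'$ if the words $t,t'\in\Sigma^\omega$ agree on the first $d$ positions and differ at only finitely many positions. A *tail structure* has universe $\Sigma^\omega/{\approx}$ and finitely many relations, each with an $\omega$-regular preimage.

Every first-order formula over a tail structure translates effectively into S1S, with equality read as $\approx$. So the theory of the structure is decidable, uniformly in $d$ and in S1S definitions of the relations. For the same reason, each definable relation has an $\omega$-regular preimage.

A structure in a countable language is *$\aleph_1$-saturated* if every countable set of formulas $\alpha(x)$ with parameters is satisfied by some element, provided that each finite subset is.

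**Lemma 7.** *Every tail structure is $\aleph_1$-saturated.*

*Proof.* Let the formulas $\alpha_0(x,\bar v_0),\alpha_1(x,\bar v_1),\dots$ be finitely satisfiable. We identify the parameters $\bar v_i$ with fixed words representing them. Let $\mathcal A_i$ be a Büchi automaton for the preimage of the relation defined by $\alpha_i$.

For each $j$, choose a word $t_j$ whose class satisfies $\alpha_0,\dots,\alpha_j$. For $i\le j$, choose an accepting run $\rho_{i,j}$ of $\mathcal A_i$ on $(t_j,\bar v_i)$. Here $\rho_{i,j}(k)$ is the state before position $k$ is read. We will splice the $t_j$ together at positions where these runs agree.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Let $q_{i,j}$ be the state with $\{k\mid\rho_{i,j}(k)=q_{i,j}\}\in\mathcal U$. By the pigeonhole principle and diagonalization, we can pass to a subsequence of the $t_j$ and renumber so that

- all $t_j$ have the same first $d$ letters, and
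- for each $i$, the state $q_{i,j}$ has the same value $q_i$ for all $j\ge i$.

After renumbering, $t_j$ still satisfies $\alpha_0,\dots,\alpha_j$.

Next, choose positions $d\le k_0<k_1<\cdots$ such that for all $i\le j$ we have

$$\rho_{i,j}(k_j)=\rho_{i,j}(k_{j+1})=q_i ,$$

and $\rho_{i,j}$ visits an accepting state between $k_j$ and $k_{j+1}$. This is possible because each $k_j$ only has to be large enough and to lie in finitely many members of $\mathcal U$.

Let $t$ agree with $t_0$ before $k_0$, and with $t_j$ on $[k_j,k_{j+1})$ for each $j$. Fix $i$, and let $t'$ agree with $t_i$ before $k_i$ and with $t$ from then on. Follow $\rho_{i,i}$ up to $k_i$, and then follow $\rho_{i,j}$ from $k_j$ to $k_{j+1}$ for each $j\ge i$. The pieces meet in the state $q_i$, and each piece from $k_i$ on contains an accepting state.

So $\mathcal A_i$ accepts $(t',\bar v_i)$. As $t\approx t'$, the class of $t$ satisfies $\alpha_i$. This holds for every $i$. ∎

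Now let $\Gamma$ contain no sensitive modality, and let $\varphi$ be a $\Gamma$-sentence without fixed points. Put $\Sigma=2^{\mathrm{AP}}$, and compute a $d$ larger than all pivotal positions of the modalities in $\varphi$.

Replacing a trace by an $\approx$-equivalent one changes the arguments of each modality at finitely many positions, none of them pivotal. So the matrix of $\varphi$ induces a relation $\Psi$ on $\Sigma^\omega/{\approx}$. The tail structure $\mathfrak A_\varphi=(\Sigma^\omega/{\approx},\Psi)$ has cardinality $2^{\aleph_0}$, since the classes of $\approx$ are countable.

Obtain a first-order sentence $\widehat\varphi$ from $\varphi$ as follows. Replace the matrix by $\Psi$, leave the quantifiers over $X_a$ unrestricted, and relativize the quantifiers over $X_d$ to a new unary predicate $P$. Then

$$T\models\varphi\iff(\mathfrak A_\varphi,\,T/{\approx})\models\widehat\varphi .\tag{3}$$

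**Lemma 8.** *Let $\varphi$ be as above, and assume that CH holds or that $X_a$ does not occur in $\varphi$. Then $\varphi$ is satisfiable if and only if $\mathrm{Th}(\mathfrak A_\varphi)\cup\{\widehat\varphi\}$ is consistent.*

*Proof.* The direction from left to right follows from (3). For the converse, let $(\mathfrak B,P)$ be a countable model of $\mathrm{Th}(\mathfrak A_\varphi)\cup\{\widehat\varphi\}$. It is infinite because $\mathfrak A_\varphi$ is. By (3), it suffices to find an expansion of $\mathfrak A_\varphi$ satisfying $\widehat\varphi$.

Assume CH. An ultrapower $(\mathfrak B^*,P^*)$ by a nonprincipal ultrafilter on $\mathbb N$ is $\aleph_1$-saturated [6, Theorem 6.1.1] and has cardinality $2^{\aleph_0}=\aleph_1$. With Lemma 7, it follows that $\mathfrak B^*$ and $\mathfrak A_\varphi$ are elementarily equivalent, $\aleph_1$-saturated, and of cardinality $\aleph_1$. Such structures are isomorphic [6, Theorem 5.1.13]. The image of $P^*$ under an isomorphism gives the expansion.

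Assume instead that $X_a$ does not occur. An $\aleph_1$-saturated structure contains an elementary copy of every countable model of its theory [6, Section 5.1]. So $\mathfrak B$ embeds into $\mathfrak A_\varphi$. All quantifiers of $\widehat\varphi$ are relativized to $P$, so the image of $P$ gives the expansion. ∎

*Proof of item 4(b) of Theorem 1.* The set $\mathrm{Th}(\mathfrak A_\varphi)\cup\{\widehat\varphi\}$ is decidable uniformly in $\varphi$. By the completeness theorem, the sentences $\varphi$ for which it is inconsistent are recursively enumerable. So under CH, Lemma 8 places $\mathrm{Sat}_0(\Gamma)$ in $\Pi^0_1$.

For hardness, let $\xi\in\Gamma$ be asymptotic. Satisfiability of relational first-order sentences is $\Pi^0_1$-hard. Such a sentence is satisfiable if and only if it has a finite or countably infinite model. This holds if and only if its relativization to a nonempty unary predicate is true in some expansion of the infinite algebra $\mathbb B_\xi$. Lemma 2 completes the reduction. ∎

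The second case of Lemma 8 needs no assumption beyond ZFC, and the same argument gives the following bound.

**Corollary 2.** *Let $\Gamma$ be a decidable set of modalities, none of them sensitive. Then satisfiability is in $\Pi^0_1$ for the $\Gamma$-sentences of HyperLTL, that is, those without fixed points and without $X_a$.*
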